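# BFT Consensus Can Decide after Near-Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of a BFT (Byzantine Fault Tolerant) protocol depends on how many messages the network must carry before the $n$ validators decide. For deterministic protocols in partial synchrony, the best known worst-case count is quadratic, and it is regarded as optimal because of the Dolev–Reischuk bound. Is it optimal? And how much traffic must a badly set timer cost?

We give a deterministic binary consensus protocol that uses ideal signatures and tolerates $f<n/3$ Byzantine faults. With a common clock, correct validators send $n\cdot\mathrm{polylog}(n)$ messages between network stabilization and the last correct decision. The quadratic traffic that the bound requires comes afterwards. If the delay bound is unknown, each doubling of the timer also costs only $n\cdot\mathrm{polylog}(n)$ messages. Without a common clock, the near-linear count holds until over 99% of the correct validators have decided, and until all have decided if exponential latency is allowed. With ideal recursive proofs, these bounds hold for words as well as messages. The main tool collects a full quorum of $n-f$ votes with no leader and polylogarithmically many messages per validator.

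## 1 Introduction

Vote-based blockchains wait for a quorum of votes, and start again if a timer expires first. Chan, Tay and Yen [8] model the resulting consensus time for HotStuff and IBFT. They count the messages that pass a bottleneck validator or switch before the decision, and add the cost of expired timers. In these protocols, every faulty leader causes another $\Theta(n)$ messages (HotStuff) or $\Theta(n^2)$ messages (IBFT). A run of faulty leaders therefore multiplies the load on the switches. Must every deterministic protocol pay this price?

The usual answer is yes. Dolev and Reischuk [11] proved that $\Omega(f^2)$ messages are necessary, and recent protocols achieve $O(n^2)$ [9, 17, 19]. However, the lower bound counts an entire execution, whereas a bottleneck analysis stops at the decision. So does the definition of communication complexity in [9]. How many messages are needed *before* the validators decide?

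The obstacle is the quorum. If $n=3f+1$ and $f$ validators are silent, every correct vote is needed. On a fixed sparse overlay, the faulty validators can surround a correct one. A leader can reach everyone, but $f$ leaders in a row may each collect $n$ votes and discard them. For the same reason, a validator cannot afford to answer everyone who asks for its vote.

Our solution is to rebuild the overlay repeatedly from the validators that have voted. If many faulty validators vote in order to stay in the overlay, their votes replace the ones they block. If few do, the next overlay has half as many defects. A quorum therefore forms after logarithmically many rebuilds.

There are three contributions:

1. A deterministic way to collect $n-f$ votes after stabilization, despite $f<n/3$ Byzantine faults, with polylogarithmically many messages per validator.
2. For validators with a common clock, a consensus protocol with near-linear communication from stabilization to the last decision, and a near-linear cost for each doubling of the timer.
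3. A pacemaker that needs no common clock. It keeps the near-linear bound until almost all correct validators decide, or until all decide at the price of exponential latency.

The message bounds need only ideal signatures. The word bounds also need ideal recursive proofs.

Sec. 2 reviews earlier work. Sec. 3 fixes the model and states the theorems. Sec. 4 analyzes one view of the protocol, and Sec. 5 adds the timers. Sec. 6 discusses the limits of the results.

## 2 Related Work

For partial synchrony [14] with $n=3f+1$, worst-case $O(n^2)$ communication was achieved by Civit et al. [9] and Lewis-Pye [17], and refined in Lumiere [19]. Adaptive protocols [10, 20] cost less when few validators are faulty, but remain quadratic in the worst case. Randomized protocols can be subquadratic if they restrict the adversary and tolerate a fraction of faults bounded away from the optimum [1, 5].

The closest work is by Lewis-Pye [18]. He shows that $O(n\log n)$ communication suffices to determine the outcome of agreement in a *synchronous* network with $f<(1/3-\epsilon)n$. A quadratic exchange then lets every validator decide safely. We use a version of his sampled recursive phase king, which derives from [4], to choose a proposal. It does not produce a quorum of $n-f$ votes, which we need for safety under partial synchrony. We know of no earlier deterministic protocol for partial synchrony and $n=3f+1$ that reaches even one decision with $o(n^2)$ messages in the worst case.

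Several other ingredients are borrowed. Committees that act as processors go back to Bracha [6]. Counting signatures with recursive proofs is from Boyle, Cohen and Goel [5]. Our treatment of damaged subnetworks follows Leighton and Maggs [16] and Upfal [21]. The locking rule is that of PBFT [7], and the use of geometrically decreasing speeds is from Frederickson and Lynch [15]. Dufay and Wattenhofer [13] also exploit the fact that a faulty validator must either vote or reveal its silence, in a synchronous protocol with all-to-all exchanges. The new step here is the rebuilding of the overlay in Sec. 4.3.

## 3 Preliminaries

### 3.1 BFT Consensus

There are validators $1,\dots,n$, where $n\ge 3f+1$ and $f\ge1$. Of these, $n_f\le f$ are Byzantine and the rest are *correct*. Each has an input bit. All correct validators must decide the same bit, and this must be their input if they all have the same one.

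Channels are reliable and authenticated. A message sent at time $t$ arrives by $\max(t,\mathrm{GST})+\Delta$, where $\Delta$ is known and the stabilization time GST is not. Local computation takes no time. We consider two clock models:

- **Common clock.** Validators start at time 0 and can read real time.
- **No common clock.** Validators start by GST. Their clocks drift arbitrarily before GST and are accurate afterwards, as in [9].

The notation $\tilde O$ hides a factor polylogarithmic in $n$.

### 3.2 Certificates

Signatures are unforgeable. Every signed message names the point in the protocol and the role for which it is signed, so it cannot be reused elsewhere.

The protocol has fixed rules, each of which derives a statement from $\tilde O(1)$ signed or derived statements. A *certificate* shows that a statement is derivable from signatures that have been issued. Anyone with certificates for the premises of a rule can form one for its conclusion.

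With signatures alone, a certificate is the derivation itself. With *ideal recursive proofs* (proof-carrying data, as used in [5]), it takes constant space. Our derivations have depth $O(\log n)$.

A *word* holds a constant number of integers, signatures or compressed certificates. We state all bounds in words. With signatures alone, the same bounds hold for the number of messages.

### 3.3 Overlay Topology

Let $N=2^L$ satisfy $8n\le N<16n$. Identify $Z=\mathbb F_2^L$ with $\{0,\dots,N-1\}$, and let $e_1,\dots,e_L$ be its basis, lowest bit first. A *segment* of level $\ell$ is a set of $2^\ell$ points that agree outside the lowest $\ell$ bits. A segment of positive level has two *halves*, which are *siblings*. The map $\pi_\ell$ zeroes all but the lowest $\ell$ bits. Put
$$\lambda=10^{-4}/L,\qquad K=1/(100\lambda^2)=10^6L^2 .$$

There is an explicit multiset $A\subseteq Z$ of size $d=O(L^2/\lambda^2)$ on which every nontrivial character has average at most $\lambda$ in absolute value [2].

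Let $S$ be a segment of level $\ell$, and let $u$ lie in $S$ or its sibling. The *sample* of $u$ in $S$ is the multiset $u_S+\pi_\ell(A)$, where $u_S\in S$ has the same lowest $\ell$ bits as $u$. For $U\subseteq S$, let $\mu_U(u)$ be the fraction of this sample that lies in $U$. Averaging over samples multiplies each nontrivial Fourier coefficient by at most $\lambda$ in absolute value. Parseval's identity therefore gives
$$\#\Big\{u\in S:\ \Big|\mu_U(u)-\tfrac{|U|}{|S|}\Big|\ge\eta\Big\}\le \frac{\lambda^2|U|}{\eta^2}. \tag{1}$$
Taking $S=Z$ and $\eta=0.1$, we get
$$|H|\le0.4N\ \Longrightarrow\ \#\{s:\ \text{at least half of } s+A \text{ lies in } H\}\le |H|/K. \tag{2}$$

Let $Q$ be the span of the five highest basis vectors. Let $\Sigma$ be the union of $Q$, $A+A$, the basis, and all the sets $\pi_\ell(A)$ and $e_{\ell+1}+\pi_\ell(A)$. Two points are *neighbors* if their sum lies in $\Sigma$. Each point has $\tilde O(1)$ neighbors, and these include all its samples.

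### 3.4 Performance

As in [9], we count words sent by correct validators, starting at GST. All bounds hold in every execution.

**Theorem 1 (common clock).** *There is a deterministic consensus protocol for $n\ge3f+1$ with the following properties.*

*(a) From GST until the last correct validator decides, $\tilde O(n)$ words are sent.*

*(b) This takes time $\tilde O(n)\Delta$. If $\mathrm{GST}=0$, it takes time $\tilde O(n_f+1)\Delta$.*

*(c) All correct validators halt, having sent $O(n^2)$ words since GST.*

*If $\mathrm{GST}=0$ and $\Delta\ge2$ is unknown, a variant decides and halts in time $\tilde O(n)\Delta$, with $O(n^2)+\tilde O(n\log\Delta)$ words in total.*

**Theorem 2 (no common clock).** *There is $T_0=\tilde O(n)\Delta$ such that, for every timer value $T\ge T_0$, there is a deterministic consensus protocol for $n\ge3f+1$ with the following properties. Validators keep running after they decide.*

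*(a) Within time $\tilde O(T)$ after GST, all but $n_f/100$ correct validators decide. From GST until this happens, $\tilde O(n)$ words are sent.*

*(b) If also $T\ge4n2^n\Delta$, then $\tilde O(n)$ words are sent from GST until the last correct validator decides.*

A validator that has heard nothing cannot safely decide, so $n$ messages are necessary. The $\tilde O(n)$ bounds are thus optimal up to polylogarithmic factors.

## 4 One View

The protocol runs *views* $1,2,\dots$, each consisting of at most $P=\tilde O(1)$ *rounds* of message exchange. On entering a round, a validator sends messages computed from those it has received for earlier rounds. Early messages are buffered. A validator may skip rounds, but never goes back. One round in each view is *long*, and is divided into sub-rounds.

We first isolate what a view needs from the timers. Fix a *core*: a set of correct validators that omits at most $n_f/100$ correct ones. Core validators are *in step* throughout the view. Any other correct validator is in step in all rounds of the view after one in which a validator in step sends it a message. The view is *timely* if:

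- **(T1)** A validator executes each round in which it is in step. What it sends in that round to a correct validator arrives before the recipient enters a later round.
- **(T2)** The same holds for sub-rounds among core validators.

Secs. 4.1–4.4 assume a timely view. Safety and the cost of a view will not depend on this.

### 4.1 Committees

We first turn the validators into $N$ virtual processors, few of which are faulty.

A *roster* appoints validators to *posts* $j\in Z$. The *static roster* gives post $j$ to validator $(j\bmod n)+1$. Appointments in later rosters are certificates. A roster has at most $h$ *defects* if all but $h$ posts can be designated *good*, so that each good post satisfies three conditions:

- Exactly one validator has a valid appointment to it.
- That validator is correct, is in step, serves the post, and holds the input certificate for the current task.
- That validator knows the holders of all neighboring good posts.

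We treat all other posts as Byzantine.

*Committee* $s\in Z$ has a *seat* for each $a\in A$, filled by post $s+a$. Its members are neighbors, since $A+A\subseteq\Sigma$. It is *good* if more than half its seats are good, and *bad* otherwise. We write $b$ for the number of bad committees. A *committee signature* certifies that the appointees of more than half the seats signed a message. Committee $w$ is the *home* of validator $w$.

A committee runs a deterministic program. It executes one *step* as follows.

1. Members sign the program's outgoing messages and exchange these signatures, forming committee signatures.
2. To send to committee $s+\sigma$, where $\sigma\in\Sigma$, each seat $a$ sends to seat $a$ there. These two posts differ by $\sigma$, so they are neighbors. To send to a validator, every member sends to it.
3. If validator $s$ was asked for a vote, it replies. For each seat, it answers just one sender who shows an appointment to that seat.
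4. Each member broadcasts within the committee what it received, at most one valid message per source. For each source, the program takes the first valid message in seat order.

The broadcasts use the Dolev–Strong protocol [12]. Among $d$ participants, with any number of faults, it takes $d$ rounds and $\mathrm{poly}(d)$ words per word broadcast. All correct participants obtain the same message, which is the sender's if the sender is correct. A committee chooses its initial input in the same way, from the inputs of its members. Oversized messages are ignored.

By induction on steps, the good members of a good committee have the same state. They suffice to form its signature, and the other seats do not. Two good committees have a seat $a$ that is good in both, so their messages to each other arrive. A correct validator answers every good member of its home that asks, since no one else has an appointment to that seat. With (2), this proves:

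**Lemma 1.** *If the roster has at most $h\le0.4N$ defects, then $b\le h/K$. Good committees act as correct synchronous processors with valid inputs and unforgeable signatures. They communicate reliably with good neighbors, can send to any correct validator, and receive the replies of their own validators if these are correct.*

Each task starts on the static roster, with all but $n_f/100$ correct validators holding an input. Designate as good the posts of core validators that hold one. Since $\lceil N/n\rceil\le\min(16,\,9N/8n)$,
$$h\le1.02\,n_f\lceil N/n\rceil\le\min(17n_f,\ 0.4N),\qquad b\le h/K\le n_f/200. \tag{3}$$

### 4.2 Counting Votes

Next we count votes so that the loss is proportional to the number of bad committees.

A *ballot* for committee $s$ is a message of a prescribed kind, signed by validator $s$ (in Sec. 4.4, by committee $s$ itself). A *tally* $(S,c)$ certifies that $c$ committees in segment $S$ have ballots of that kind. There are three rules: $(S,0)$ always holds, a ballot gives $(\{s\},1)$, and tallies for two siblings may be added. Thus no ballot is counted twice.

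The *upward pass* has a step for each level $1,\dots,L$. Let $S$ be the segment of that level containing committee $u$. Then $u$ reads the tallies held by its samples in the two halves of $S$, takes the largest for each half, and adds them. In $L$ further steps, each committee keeps the largest tally for $Z$ held by itself or by its sample in $Z$.

Let $X$ contain all bad committees, with $|X|\le N/4$. Suppose the committees outside $X$ all count the same kind of ballot, and $c$ of them hold one. Call a segment *heavy* if more than a quarter of it lies in $X$. Maximal heavy segments are disjoint, so heavy segments cover at most $4|X|$ points. Let $c(S)$ be the number of ballots held at points of $S$ that lie in no heavy segment contained in $S$. Then $c(Z)\ge c-4|X|$.

We claim that, if $S$ is not heavy, at least half its committees lie outside $X$ and obtain a tally for $S$ of at least $c(S)$. This is clear at level 0. At a higher level, $c(S)$ is the sum of the values for the two halves, and a heavy half contributes 0. Consider a half $S'$ that is not heavy. By induction and (1), at most $4\lambda^2|S|$ committees of $S$ have a sample in $S'$ that misses all its successful committees. Hence at most $(1/4+8\lambda^2)|S|\le|S|/2$ committees of $S$ fail, which proves the claim.

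Let $F_t$ be the set of committees that are bad or lack a tally of at least $c(Z)$ after $t$ further steps. Then $|F_0|\le N/2$, and these sets decrease. A good committee remains in $F_{t+1}$ only if its whole sample lies in $F_t$. So (1) gives $|F_{t+1}|\le b+|F_t|/2$, and $|F_L|<2b+1$. This proves:

**Lemma 2.** *For $X$ and $c$ as above, all but $2b$ committees are good and obtain a tally of at least $c-4|X|$.*

### 4.3 Collecting a Quorum

Lemma 2 loses some votes, and a quorum may have none to spare. We now remove the loss.

A *collection* starts from a *request*, which is a certificate that entitles validators to cast a certain kind of ballot. A correct validator signs one ballot per collection, for the first valid request it sees, and reuses it in later replies. A *quorum certificate* is a tally of at least $n-f$.

There are $L+1$ *stages*, the first on the static roster. Each has four parts.

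**(POLL)** Each committee $w\in\{1,\dots,n\}$ sends the request to validator $w$. It accepts a reply that is a valid ballot for this request.

**(COUNT)** The committees count these ballots as in Sec. 4.2. A committee that obtains a quorum certificate sends it to its validator.

**(SORT)** Committee $w$ starts with the name $w$ if it accepted a ballot. All others start with a blank. The committees move the names to the front with Batcher's bitonic sorting network [3]. This network has $\Lambda\le L^2$ layers, each of which pairs every $j$ with $j+e_k$ for some $k$. Paired committees exchange contents, reading a missing message as a blank. They swap if a name and a blank are out of order, and record whether they did.

Then each committee starts with its own index, and the swaps are undone in reverse order. Committee $w$ sends validator $w$ the index $j$ that comes back. If $j<N/32$, validator $w$ will serve the 32 posts $j+Q$ in the next stage. It accepts only one index, which must be signed by its home.

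**(APPOINT)** Each committee $j<N/32$ sends the name $w$ that it held after sorting to the committees $j+Q$. Each of these signs a single appointment, of $w$ to the post with its own index, and sends it to its neighbors. It then sends $w$ this appointment, together with those received from its neighbors.

Suppose that all valid requests ask for the same kind of ballot, and that all but $n_f/100$ correct validators hold one. Consider a stage with at most $h$ defects, where $h\le\min(17n_f,0.4N)$. By (3), the first stage is of this form. Let $p$ be the number of *faulty* validators whose home is good and accepts their ballot.

Every correct validator with a good home votes. So good committees hold at least $n-f-b+p$ ballots. By Lemma 2, all but $2b$ committees are good and obtain a tally of at least
$$n-f+(p-5b). \tag{4}$$

*Case 1: $p\ge5b$.* Then (4) is a quorum. It reaches all but $2b\le n_f/100$ correct validators.

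*Case 2: $p<5b$.* We show that the next roster has at most $h/2$ defects. Call a pair in the sorting network *dirty* if it contains a bad committee. At most $2b$ positions in each layer belong to dirty pairs.

Let $z_t\in\{0,1\}^N$ indicate the good committees that hold a name after layer $t$. Then $z_t$ differs in at most $2b$ places from the result of applying layer $t$ correctly to $z_{t-1}$. A correct layer does not increase the Hamming distance between two binary vectors. Hence $z_\Lambda$ differs from the sorted form of $z_0$ in at most $2b\Lambda$ places. Also, $z_0$ has at least $n-f-b>n/2>N/32$ ones. So all but $2b\Lambda$ of the first $N/32$ committees are good and hold a name.

Trace these names backwards through the recorded swaps, stopping at the first dirty pair. Traces that have not stopped occupy distinct positions, so at most $2b$ stop in each layer. Call a position *clean* if its trace never stops. All but $4b\Lambda$ of the first $N/32$ positions are clean.

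A clean trace ends at the good home of the validator named, and that home accepted a ballot. Different clean positions hold different names. Therefore at most $p$ of them name a faulty validator.

Let $j$ be clean and name a correct validator $w$. The reverse pass follows the same trace, so $w$ learns $j$. Moreover, $w$ was polled by a good committee, so it holds the request and is in step.

For every such $j$, designate post $j'\in j+Q$ as good if committee $j'$ is good. The only valid appointment to $j'$ names $w$. Committee $j'$ also gives $w$ the appointments for all neighboring good posts, since these were issued by good committees. All conditions of Sec. 4.1 thus hold. The number of remaining posts is at most
$$32(4b\Lambda+p)+b\ \le\ 289L^2b\ \le\ 289L^2h/K\ \le\ h/2. \tag{5}$$

If Case 2 occurs in each of the first $L$ stages, the last stage has no defects. Then $b=0$, and Case 1 applies. This proves:

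**Lemma 3.** *In a timely view, suppose all valid requests for a collection ask for the same kind of ballot, and all but $n_f/100$ correct validators hold one. Then all but $n_f/100$ correct validators receive a quorum certificate.*

Note that no one needs to know which case has occurred, or which validators are faulty.

### 4.4 Choosing a Proposal

Lemma 3 needs a single value to vote on. In place of a leader, the static committees choose one by a sampled recursive phase king, following [4, 18].

Each good committee starts with a value and a certificate that *justifies* it (Sec. 4.5). A value always travels with its justification, and is ignored otherwise.

On a one-point segment $S$, the procedure $\mathrm{Agree}(S)$ returns its input. On a larger segment, it runs the following *phase* for each half $S'$ in turn, and then returns the current values.

1. Each committee reads its sample in $S$. It adopts a value that fills more than half the sample, if there is one. It is *firm* for this phase if that value fills at least $3/4$.
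2. The committees of $S'$ run $\mathrm{Agree}(S')$ on copies of their values.
3. Each committee of $S$ that is not firm adopts the value returned by more than half its sample in $S'$, if there is one.

Suppose at most $0.01|S|$ committees of $S$ are bad. We prove by induction on the level that:

- (i) At least $0.98|S|$ committees are good and return a common value $y$.
- (ii) If at least $0.9|S|$ committees are good and start with $x$, then $y=x$.

Level 0 is immediate. At the start of a phase, partition $S$ into the set of bad committees and the sets $U_x$ of good committees with value $x$. Call a good committee *accurate* if its sample estimates the density of each part to within $0.01$. Summing (1) over the parts shows that at most $10^{-4}|S|$ good committees are inaccurate. An accurate committee sees $x$ with frequency between $|U_x|/|S|-0.01$ and $|U_x|/|S|+0.03$.

If $|U_x|\ge0.9|S|$, every accurate committee is firm for $x$. This proves (ii). It also shows that agreement reached in the first phase survives the second.

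For (i), take the phase of a half $S'$ with at most $0.01|S'|$ bad committees. Let $y$ be the common value of its recursive call. If some accurate committee is firm for $x$, then $|U_x|\ge0.72|S|$, so every accurate committee adopts $x$. These form more than $0.9$ of $S'$, so $y=x$ by (ii). Thus every firm accurate committee holds $y$. By (1), all but $10^{-4}|S|$ committees of $S$ see a majority for $y$ in $S'$. The exceptions total at most $(0.01+2\cdot10^{-4})|S|$, which proves (i).

Each view has a *height* $\ell\le L$. Let $V_k$ be the level-$k$ segment containing 0. The long round runs $\mathrm{Agree}(V_\ell)$. Then, for $k=\ell,\dots,L-1$, each committee of $V_{k+1}$ adopts the majority value of its sample in $V_k$. This takes $O(2^\ell+L)$ steps on a fixed schedule. Each committee takes part in only $O(L)$ of them, and is silent in the others.

Suppose $2^\ell\ge n_f$. By (3), at most $0.01$ of each $V_k$ with $k\ge\ell$ is bad. So (i) holds for $V_\ell$, and the last estimate above carries it from $V_k$ to $V_{k+1}$. At the end, at least $0.98N$ committees are good and hold $y$.

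Each committee now signs its value as a ballot. These ballots are counted as in Sec. 4.2, with each committee counting its own value in the upward pass. A *proposal* is a justified value with a tally above $N/2$. Committees send proposals to their validators.

Apply Lemma 2, with $X$ the set of committees that are bad or do not hold $y$. All but $2b$ committees obtain a tally of at least $0.9N$. No value other than $y$ can have a tally above $0.02N$. This proves:

**Lemma 4.** *In a timely view with $2^\ell\ge n_f$, suppose all but $n_f/100$ correct validators hold a justified value. Then all proposals have the same value, and all but $n_f/100$ correct validators receive one.*

### 4.5 The Consensus Protocol

Each validator keeps a *lock* $(\rho,x)$. Initially $\rho=0$ and $x$ is its input. View $v$ has four tasks.

**(STATUS)** Collect locks, with an empty request. A ballot is valid if $\rho<v$ and, when $\rho>0$, it includes a prepare certificate for $(\rho,x)$. Tallies also record the highest lock counted, and the number of locks with value 1. If the highest lock in a quorum certificate has $\rho>0$, the certificate justifies that lock's value. Otherwise it justifies 1 if more than $f$ locks have value 1, and justifies 0 if not.

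**(PROPOSE)** Choose a proposal as in Sec. 4.4, using justifications from view $v$.

**(PREPARE)** With a proposal for $x$ as the request, collect a *prepare certificate* for $(v,x)$.

**(COMMIT)** With that certificate as the request, collect a *commit certificate* for $(v,x)$. A validator that casts this ballot sets its lock to $(v,x)$.

A validator decides $x$ on receiving a commit certificate for $x$ from any view.

*Safety.* Any two quorums share a correct validator, so prepare certificates of the same view agree. Suppose there is a commit certificate for $(v,x)$, and hence a prepare certificate for $(v,x)$. We show by induction that every prepare certificate of a view $v'>v$ has value $x$.

Its value is justified by a status quorum of view $v'$. That quorum includes a correct validator that had locked $(v,x)$. So its highest lock has $v\le\rho<v'$, and is backed by a prepare certificate. By induction, its value is $x$. Hence all commit certificates agree.

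*Validity.* If a status quorum contains only initial locks, more than $f$ of them have the justified value, so it is the input of a correct validator. Otherwise the justified value was already justified in an earlier view. By induction, only inputs of correct validators can be decided.

*Cost.* In any execution, a correct validator serves at most 32 posts per stage, and each post fills $d$ seats. Each committee takes part in $\tilde O(1)$ steps per view, and each step costs a member $\tilde O(1)$ words. A validator also sends at most $d$ replies per stage.

*Progress.* Apply Lemma 3 to STATUS and Lemma 4 to PROPOSE. Then apply Lemma 3 to PREPARE and to COMMIT, whose requests each have a unique value. This proves:

**Lemma 5.** *Agreement and validity hold in every execution, and each correct validator sends $\tilde O(1)$ words per view. In a timely view with $2^\ell\ge n_f$, all but $n_f/100$ correct validators decide.*

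## 5 Timers

It remains to produce a timely view, and to reach the last few validators. We treat the two clock models separately.

### 5.1 With a Common Clock

Give every round and sub-round length $\Delta$. An *epoch* consists of views of heights $0,1,\dots,L$. A view of height $\ell$ lasts $\tilde O(2^\ell)\Delta$. An epoch therefore lasts between $N\Delta$ and $\tilde O(n)\Delta$, and costs $\tilde O(n)$ words. Every view that starts at or after GST is timely, with all correct validators as its core.

Validators also take *turns*. At time $t\Delta$, validator $(t\bmod n)+1$ checks whether it has decided. If so, it sends its commit certificate to everyone and halts.

Once a correct validator does this, all correct validators decide within $\Delta$ of that time or of GST, whichever is later. Until then no correct validator has halted, so Lemma 5 applies.

A timely view of height $L$ ends within two epochs of GST. If $\mathrm{GST}=0$, a view with $2^\ell\ge n_f$ ends by time $\tilde O(n_f+1)\Delta$. After such a view, at most $1.01n_f$ validators are faulty or undecided. So a correct validator broadcasts within $O(n_f+1)$ turns. This proves Theorem 1(b).

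Between GST and the last decision there are $O(1)$ epochs, and at most two broadcasts by correct validators. This proves (a). All correct validators halt within $n$ more turns, each after one broadcast, which proves (c).

If $\Delta$ is unknown, give the rounds, sub-rounds and turns of epoch $k$ length $2^k$. Safety is unaffected. The views of epoch $\lceil\log_2\Delta\rceil$ are timely unless a correct validator has already broadcast. In either case, all correct validators decide and halt by the end of the next epoch. Each epoch costs $\tilde O(n)$ words, and the broadcasts cost $O(n^2)$ in total. This completes the proof of Theorem 1. ∎

*Analysis and comparison.* Theorem 1 is consistent with the Dolev–Reischuk bound. A validator cannot tell whether an earlier broadcaster was correct, so it must take its own turn. These turns make up the quadratic cost, but all except two come after the last correct decision.

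The turns rely on where the count stops. The commit certificate does not: it costs $\tilde O(1)$ words per validator per view. The bound for unknown $\Delta$ also counts the entire execution. There, repeating a quadratic attempt for each guess would cost $O(n^2\log\Delta)$, whereas we pay the quadratic term once.

In the model of [8], faulty validators are silent, so Theorem 1(a) bounds the total traffic. Whatever the topology, no switch relays more than $\tilde O(n)$ messages sent between GST and the decision. A run of $n_f$ crashed leaders generates $\Theta(n\,n_f)$ messages in HotStuff and $\Theta(n^2n_f)$ in IBFT.

### 5.2 No Common Clock

Here all views have height $L$, and rounds are numbered consecutively across views. Two validators are *contacts* if they hold static posts whose sum lies in $\Sigma+\Sigma$. Each validator has $\tilde O(1)$ contacts.

#### 5.2.1 The core

We find a core of small diameter by pruning, as in [21] (see also [13]). This construction is used only in the analysis.

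Let $H_0$ be the static posts of faulty validators, so $|H_0|\le\min(16n_f,\ 3N/8-1)$. Starting from $H=H_0$, repeatedly add a post $j$ for which at least half of $j+A$ lies in $H$. By (2) and induction, $|H|$ stays at most $0.4N$, and at most $|H_0|/(K-1)\le n_f/100$ posts are ever added. Let the core $C$ be the holders of the remaining posts.

Join remaining posts whose sum lies in $A$, and let $B_k$ be the ball of radius $k$ about one of them. Each $j\in B_k$ has more than half of $j+A$ in $B_{k+1}$. By (2), either $|B_{k+1}|>0.4N$ or $|B_{k+1}|\ge K|B_k|$. So $|B_L|>0.4N$, and by (1) any two such balls are joined by an edge. Thus any two core validators are linked by a chain of at most $D=2L+1$ contacts within $C$.

#### 5.2.2 The pacemaker

Sub-rounds last $(D+2)\Delta$, measured from entry into the long round. Let $T_0=\tilde O(n)\Delta$ be the resulting length of that round. Fix $T\ge T_0$, and put $W=2T(P+D+2)$. Each validator follows three rules, using its own clock.

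1. It enters the highest round for which it holds a *round certificate* as soon as it can, while leaving time at least $T$ between entries. It then sends the certificate to its contacts, and to everyone it has written to in the current view. Round 1 needs no certificate.
2. After time $W$ in round $r$, it signs a ballot $\mathrm{DONE}(r)$. A tally of more than $n/2$ such ballots is a certificate for round $r+1$.
3. Every $T$ time units, it sends its DONE ballot for the current round, if any, to the static members of its home. Also, for each static committee $s$ on which it sits, it forms its largest tallies of these ballots for the segments containing $s$. It sends them to all members of the committees neighboring $s$.

The spacing in Rule 1 prevents a stream of old certificates from causing a stream of messages; a similar wait is used in [9]. By Lemma 5, each correct validator sends $\tilde O(1)$ words in any interval of length $T$ after GST.

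Let $r_0$ be the highest round entered in $C$ by GST, and let $t_r$ be the time of the first entry into round $r$ in $C$. Fewer than $n/2$ validators lie outside $C$, so every round certificate needs a ballot from $C$. Hence, for $r>r_0$,
$$\text{no certificate for a round above } r \text{ exists before time } t_r+W. \tag{6}$$

*Rounds advance.* Fix $r\ge r_0$, and suppose no core validator obtains a later certificate. Passing a round certificate to a contact, and entering the round there, takes time at most $\Delta+T\le2T$. So all of $C$ has signed $\mathrm{DONE}(r)$ by time $\max(t_r,\mathrm{GST})+2TD+W$.

Rule 3 then performs the upward pass of Sec. 4.2, at one level per time $2T$. Here the good posts are those held in $C$, and a committee holds a tally when all its core members do. By (3), some core validator obtains a tally of at least $|C|-5b>n/2$. Therefore
$$t_{r+1}\le\max(t_r,\mathrm{GST})+O(W). \tag{7}$$

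*Later views are timely.* Consider a view whose rounds are all at least $r_0+2$, and a round $r$ in it. By (6), all of $C$ enters round $r$ by time $t_r+2TD$. Any other validator in step is linked to $C$ by a chain of at most $P$ validators in step, each of which has written to the next in this view. By Rule 1, it enters round $r$ by time $t_r+2T(D+P)$. The messages of all these validators arrive before $t_r+W$, so (6) gives (T1).

Every core validator entered round $r-1$ by time $t_{r-1}+2TD\le t_r-T$. The spacing rule therefore does not delay its entry into round $r$, and all of $C$ enters within $D\Delta$ of $t_r$. Sub-rounds of length $(D+2)\Delta$ absorb this skew and one message delay, and they end before $t_r+W$. This gives (T2).

By (7), a timely view ends within time $O(PW)=\tilde O(T)$ of GST. By then, the views and the pacemaker have cost $\tilde O(n)$ words. By Lemma 5, all but $n_f/100$ correct validators have decided.

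#### 5.2.3 The last validators

Without a common clock, turns may collide. We use different speeds instead, as in [15]. After deciding, validator $w$ sends its commit certificate to all others in the cyclic order $w-1,w-2,\dots$. It sends one message every $2^w\Delta$ time units.

Let $w_0<w_1<\cdots$ be the correct validators. Put $g_0=n$ and $g_k=w_k-w_{k-1}$, so $\sum_k g_k\le2n$. Suppose $w_k$ has decided by a time $t\ge\mathrm{GST}$. Within a further time $2g_k2^{w_k}\Delta$, validator $w_{k-1}$ decides or, if $k=0$, every correct validator does. So all correct validators decide by time
$$t+2\Delta\sum_{j\le k}g_j2^{w_j}\ \le\ t+4n2^n\Delta. \tag{8}$$
In particular, termination holds for every $T\ge T_0$.

Take $t$ to be the later of GST and the decision time of $w_k$. Since $w_k-w_j\ge k-j$, (8) shows that $w_k$ sends at most $1+2\sum_{j\le k}g_j2^{j-k}$ of these messages between GST and the last decision. The sum over $k$ is at most $9n$. Together with Sec. 5.2.2, this proves Theorem 2(a).

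If $T\ge4n2^n\Delta$, then by (8) the last decision comes within time $T$ of the end of the timely view. That interval costs another $\tilde O(n)$ words, which proves Theorem 2(b). ∎

## 6 Conclusions

Faults need not multiply the traffic that precedes a decision by more than a polylogarithmic factor, even for a deterministic protocol with $n=3f+1$. Nor need each doubling of a timer cost quadratic traffic. Both conclusions rest on Eqns. (4) and (5): faulty validators must either supply the missing votes or lose their places in the overlay.

The results are asymptotic. The constants and logarithmic exponents are large, and we claim no advantage over HotStuff or IBFT at present system sizes. As is usual, we do not count messages sent by faulty validators, so protection against flooding is a separate matter.

Two questions remain open. Without a common clock, can *every* correct validator decide after near-linear communication and polynomial time? And how few words suffice before the decision if threshold signatures replace recursive proofs?
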